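# Lock-In and the End of Radical Innovation: A Short Proof of Stagnation

Claude

*Autonomous unpublished manuscript*

*JEL Classification*: D83, O31

*Keywords*: Social Learning, Innovation, Experimentation, Brownian Motion

**Abstract**

We give a short proof of the stagnation theorem of Garfagnini and Strulovici (2012). In their model, agents who live for two periods try technologies whose payoffs follow a driftless Brownian path, and pay a convex cost to move past the frontier. Almost surely, radical innovation stops, the value of marginal innovation vanishes, and choices converge to one technology. We derive all three conclusions from one inequality: an experiment is worth at most a fixed fraction of its standard deviation. A moderate payoff surprise can therefore eliminate competing options for good. The proof uses no first-order conditions and no convergence of beliefs. It also shows that, in this model, radical innovation lasts fewer than three periods in expectation, whatever the cost function, volatility and discount factor.

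# 1 Introduction

The jet engine, the shipping container and the lithium-ion battery each broke with existing practice, and each was followed by decades of refinement. Why might such breaks cease, and why should refinement settle on a single design?

Garfagnini and Strulovici (2012), henceforth GS, answer both questions in an overlapping generations model. Technologies are points on a half-line, and their payoffs trace the path of a Brownian motion with zero drift. Each agent lives for two periods. When young, she can try a technology between known ones for free (*marginal innovation*) or pay to go beyond them (*radical innovation*). The main result of GS, their Theorem 2, has three parts. With probability one, radical innovation ends, the value of marginal innovation tends to zero, and innovations converge to a single technology.

The proof in GS runs through eight lemmas and several propositions. It uses comparative statics for the size of radical innovation, the recurrence and scaling of Brownian motion, and the convergence of beliefs on a space of paths. Passing to the limit then requires a truncation of payoffs and the uniform integrability of maxima of Brownian bridges. A further argument, which compares the best payoffs eventually found on separated intervals, gives uniqueness of the limit.

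This paper proves the whole theorem without any of those steps. The value of the chosen experiment is less than 0.4 times its standard deviation. Since the experiment was chosen, no other option is worth more. A surprise of 0.4 standard deviations is therefore as large as the value of every option on the table. A good surprise from a marginal innovation raises the best known payoff so much that all other intervals are abandoned forever. A bad surprise from a radical innovation does the same to the region beyond the frontier. We call this *lock-in*. It occurs with probability above one third in every period, and the theorem follows in three short steps. As a by-product, the last date of radical innovation has a geometric tail, uniformly over the parameters of the model.

Our closest antecedent is GS, to whom the model and the theorem are due. So are several ideas that we reuse and prove afresh: the division of technologies into conditionally independent intervals, the suboptimality of exploitation, and the permanent abandonment of options with negative value (their Propositions 1–3). They also explain stagnation by the risk of a large failure at the frontier. We add that a surprise of a fixed number of standard deviations always suffices, and that the same mechanism yields a unique limit. Their analysis was developed further in Garfagnini and Strulovici (2016). We have not been able to consult the proofs in that article, so our comparisons refer to the 2012 paper, whose proof is the only one we have seen.

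The Brownian representation of technologies goes back to Jovanovic and Rob (1990). Callander (2011) studies it with myopic agents, and Wong (2025) with a long-lived one. The idea that a high enough prize retires an untried option is familiar from Weitzman (1979).

The paper is also related to work on the expected improvement algorithm in global optimization, including Locatelli (1997) and Vazquez and Bect (2007). We borrow two arguments from the latter paper: in a bounded domain, new trials come close to old ones and so lose their value, whereas a region left unexplored can keep a positive value. That algorithm samples a Brownian path densely. Here agents also bear the payoff of what they try, and sampling concentrates at one point.

# 2 The Model

Technologies are the points $x\in[0,\infty)$. Their payoffs $f(x)$ form a Brownian motion with $f(0)=0$, zero drift and volatility $\sigma>0$. At each date $t=0,1,\dots$, a young agent chooses a technology $x_t$, and everyone then observes $f(x_t)$. At the start of date $t$,

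- $X_t=\{0,x_0,\dots,x_{t-1}\}$ is the set of explored technologies;
- $z_t=\max_{x\in X_t}f(x)$ is the best explored payoff;
- $\bar x_t=\max X_t$ is the *frontier*, and $\rho_t=z_t-f(\bar x_t)$ is the *gap*.

The *units* at date $t$ are the open intervals that make up $[0,\infty)\setminus X_t$. A choice $x\le\bar x_t$ is *marginal* and costs $c_t(x)=0$. A choice $x>\bar x_t$ is *radical* and costs $c_t(x)=c(x-\bar x_t)$.

**Assumption 1** *The function $c:[0,\infty)\to[0,\infty)$ is continuous, and $c(y)/\sqrt y$ tends to $0$ as $y\downarrow0$ and to $\infty$ as $y\to\infty$.*

This is weaker than the assumption in GS, where $c$ is smooth, strictly increasing and convex, with $c(0)=0$. Such a function is at most $c(1)y$ for $y\le1$ and at least $c(1)y$ for $y\ge1$.

Let $\mathcal F_t$ denote the information available just before $f(x_t)$ is observed, including the choice $x_t$, and let $E_t=E[\,\cdot\mid\mathcal F_t]$. Choices reveal nothing about $f$ beyond what has been observed, so the usual Gaussian updating applies. Given $\mathcal F_t$, the payoff $f(x)$ is normal, with standard deviation denoted $s_t(x)$. In a bounded unit $(l,r)$,

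$$E_tf(x)=\frac{(r-x)f(l)+(x-l)f(r)}{r-l},\qquad s_t(x)^2=\sigma^2\,\frac{(x-l)(r-x)}{r-l}.\tag{1}$$

Beyond the frontier,

$$E_tf(\bar x_t+y)=f(\bar x_t),\qquad s_t(\bar x_t+y)^2=\sigma^2y.\tag{2}$$

In particular, the *shortfall* $a_t(x)=z_t-E_tf(x)$ is never negative. An old agent therefore uses a best explored technology. A young agent, with discount factor $\delta\in(0,1)$, chooses $x_t$ to maximize the *surplus*

$$G_t(x)=E_t\big[f(x)-c_t(x)+\delta\max\{f(x),z_t\}\big]-(1+\delta)z_t,$$

which is her lifetime payoff net of what she would get from using a best explored technology twice. Ties may be broken by any measurable rule, with or without independent randomization. As in GS, the *value of marginal innovation* is

$$V^M_t=\frac1{1+\delta}\max_{x\le\bar x_t}G_t(x).$$

# 3 How Innovation Gets Locked In

The surplus of a technology depends only on its shortfall, standard deviation and cost. With $N$ a standard normal variable,

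$$G_t(x)=g\big(a_t(x),s_t(x)\big)-c_t(x),\qquad\text{where } g(a,s)=-a+\delta E(sN-a)^+.$$

Raising $a$ by $\varepsilon\ge0$ lowers the first term of $g$ by $\varepsilon$, and the second by an amount between $0$ and $\varepsilon$. Hence

$$\varepsilon\le g(a,s)-g(a+\varepsilon,s)\le2\varepsilon.\tag{3}$$

Let $\beta=\delta E N^+=\delta/\sqrt{2\pi}<0.4$. Since $g(0,s)=\beta s$, inequality (3) gives, for all $a,s\ge0$,

$$\beta s-2a\le g(a,s)\le\beta s-a.\tag{4}$$

Write $W_t=G_t(x_t)$, $\hat a_t=a_t(x_t)$ and $\hat s_t=s_t(x_t)$ for the surplus, shortfall and standard deviation of the chosen technology.

**Proposition 1 (Value Bound)** *At every date an optimal choice exists, and every optimal choice satisfies*

$$0<W_t\le\beta\hat s_t-\hat a_t.\tag{5}$$

It follows that $\hat s_t>0$, so $x_t$ is unexplored and lies in a unit. Define the *surprise* $N_t$ by

$$f(x_t)=E_tf(x_t)+\hat s_tN_t.$$

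Given $\mathcal F_t$, the surprise is standard normal.

**Definition 1** *The choice $x_t$ is a* success *if $N_t>\beta$, and a* failure *if $N_t<-\beta$.*

The standard normal density is at most $1/\sqrt{2\pi}$. After any history, each of these events therefore has probability

$$p=\Pr(N>\beta)\ge\frac12-\frac{\delta}{2\pi}>\frac13.$$

**Proposition 2 (Lock-In)**

1. *If $x_t$ is a marginal success, then $f(x_t)=z_{t+1}>z_t$, and all later innovations lie in the date-$t$ unit that contains $x_t$.*
2. *If $x_t$ is a radical failure, then all later innovations are marginal.*

The two parts have the same explanation. No option is worth more than $W_t$, and by (3) an option loses at least as much surplus as it gains shortfall. By (5), a marginal success adds more than $W_t$ to the shortfall of everything outside its unit. A radical failure adds more than $W_t$ to the shortfall of every step beyond the frontier. Once abandoned, these options generate no news that could revive them.

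# 4 Radical Innovation: Duration and Long-Run Stagnation

Let $T$ be the first date from which all innovations are marginal, with $T=\infty$ if there is no such date. The following result contains Theorem 2 of GS. The bounds in its first part are additional.

**Theorem 1** *Consider the model of Section 2, with zero drift and Assumption 1.*

1. *$T$ is finite almost surely. Moreover, $\Pr(T>n)\le(1-p)^n\le(2/3)^n$ for all $n\ge0$, and $E[T]<3$.*
2. *$V^M_t\to0$ almost surely.*
3. *Almost surely, $x_t$ converges to a single technology $x_\infty$, and $f(x_\infty)=\lim_tz_t$. The choices of old agents converge to the same technology.*

The first part holds because either kind of lock-in ends radical innovation. Later trials then crowd into a bounded interval, so their standard deviations vanish, and by (5) so does their value. For the third part, suppose that innovation kept returning to two locations. Successes would recur near both, so both would attain the limiting best payoff. Lock-in would keep the interval between them unexplored. But an unexplored interval with the best payoff at both ends has positive value, which contradicts the second part.

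The proofs are in the Appendix. Beyond Gaussian updating and the continuity of Brownian paths, the only outside result they use is Lévy's extension of the Borel–Cantelli lemma.

# 5 Conclusion

In this model the gain from an experiment and the surprise it produces have the same scale. Every experiment thus has a fixed chance of settling where society will search from then on. This one fact accounts for both the end of radical innovation and the emergence of a standard. It also limits innovation cycles: since there are at most $T$ radical innovations, their expected number is below three. Cheaper research can make the steps larger, but cannot lift this bound.

GS also show that radical innovation ends in two variants of the model, one with positive drift and one with costs that fall as the best payoff rises (their Theorem 3 and Proposition 7). We have not treated those variants, and we do not claim the numerical bounds for them.

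# Appendix

### Proof of Proposition 1

The function $G_t$ is continuous. By (4) and Assumption 1, $G_t(\bar x_t+y)\le\beta\sigma\sqrt y-c(y)\to-\infty$ as $y\to\infty$, so a maximizer exists. The upper bound in (5) follows from (4) and $c_t\ge0$.

For the lower bound, let $x^*$ be a best explored technology and let $\varepsilon\downarrow0$. By (1), (2) and Assumption 1, the technology $x^*+\varepsilon$ has shortfall $O(\varepsilon)$, cost $o(\sqrt\varepsilon)$, and standard deviation asymptotic to $\sigma\sqrt\varepsilon$. By (4), its surplus is positive for small $\varepsilon$. ∎

### Proof of Proposition 2

By Proposition 1, a technology with negative surplus is never chosen.

1.) Let $I$ be the date-$t$ unit containing $x_t$. Since $N_t>\beta$, inequality (5) gives

$$f(x_t)-z_t=\hat s_tN_t-\hat a_t>W_t>0.$$

Thus $f(x_t)=z_{t+1}>z_t$, and $z_{t'}-z_t>W_t$ for all $t'>t$. Fix $t'>t$ and suppose inductively that $x_t,\dots,x_{t'-1}\in I$. The frontier has then not moved, and every $x\notin I$ has the same mean, standard deviation and cost at date $t'$ as at date $t$. Its shortfall has grown by $z_{t'}-z_t$, so by (3),

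$$G_{t'}(x)\le G_t(x)-(z_{t'}-z_t)<G_t(x)-W_t\le0.$$

Hence $x_{t'}\in I$.

2.) Since $N_t<-\beta$, (2) and (5) give

$$f(x_t)=f(\bar x_t)+\hat s_tN_t<f(\bar x_t)-W_t.$$

Fix $t'>t$ and suppose inductively that all choices strictly between $t$ and $t'$ are marginal. Then $\bar x_{t'}=x_t$, and $\rho_{t'}\ge z_t-f(x_t)>\rho_t+W_t$. A step of size $y>0$ beyond the frontier has the same standard deviation and cost at both dates, and its shortfall is the current gap. So by (3),

$$G_{t'}(\bar x_{t'}+y)\le G_t(\bar x_t+y)-(\rho_{t'}-\rho_t)<G_t(\bar x_t+y)-W_t\le0.$$

Hence $x_{t'}$ is marginal. ∎

### Proof of Theorem 1

**Step 1:** Radical innovation ends.

Call date $t$ *decisive* if $x_t$ is a marginal success or a radical failure. Whether $x_t$ is marginal is known given $\mathcal F_t$, so date $t$ is decisive with conditional probability $p$. By Proposition 2, every innovation after a decisive date is marginal. If $T>n$, none of the dates $0,\dots,n-1$ can have been decisive. Therefore $\Pr(T>n)\le(1-p)^n$, and summing over $n\ge0$ gives $E[T]\le1/p<3$.

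From now on we work on the event $T<\infty$, on which all choices lie in $[0,\bar x_T]$.

**Step 2:** The value of marginal innovation vanishes.

Let $d_t$ be the distance from $x_t$ to $X_t$. For any $\varepsilon>0$, the choices with $d_t\ge\varepsilon$ are at least $\varepsilon$ apart from one another, so only finitely many fit in $[0,\bar x_T]$. Thus $d_t\to0$. For $t\ge T$ the optimal choice is marginal, and (1) gives $\hat s_t^2\le\sigma^2d_t$. By (5),

$$0<(1+\delta)V^M_t=W_t\le\beta\sigma\sqrt{d_t}\longrightarrow0.$$

**Step 3:** Innovations converge.

Let $z_\infty=\lim_tz_t$, which is finite because $f$ is bounded on $[0,\bar x_T]$. Lévy's lemma (Williams 1991, Section 12.15) states that if $A_t\in\mathcal F_{t+1}$ for all $t$, then, almost surely, infinitely many $A_t$ occur if and only if $\sum_t\Pr(A_t\mid\mathcal F_t)=\infty$. For each open interval $J$ with rational endpoints, apply it to $A_t=\{x_t\in J,\ N_t>\beta\}$, whose conditional probability is $p\,\mathbf 1\{x_t\in J\}$. Almost surely, every such $J$ that is visited infinitely often hosts infinitely many successes.

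Every limit point of $(x_t)$ is therefore the limit of a subsequence of successes. In particular there are infinitely many successes, because $(x_t)$ is bounded. Each success at a date $t\ge T$ has $f(x_t)=z_{t+1}$, by Proposition 2. Since $f$ is continuous,

$$f(x)=z_\infty\quad\text{for every limit point } x \text{ of } (x_t).\tag{6}$$

Suppose that there are two limit points $L<R$. If $x_t$ is a success and $t\ge T$, the date-$t$ unit containing $x_t$ contains all later choices, so it contains $(L,R)$. Thus $(L,R)$ is still unexplored at date $t$. Since successes occur at arbitrarily late dates, $(L,R)$ is never explored.

For all $t\ge T$, then, $(L,R)$ lies in a bounded unit $(l_t,r_t)$. As $L$ and $R$ are limits of explored technologies, $l_t\to L$ and $r_t\to R$. At the midpoint $q=(L+R)/2$, (1) and (6) give

$$a_t(q)\to0,\qquad s_t(q)\to\frac\sigma2\sqrt{R-L}.$$

By (4),

$$\liminf_tW_t\ge\liminf_tG_t(q)\ge\frac{\beta\sigma}2\sqrt{R-L}>0,$$

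which contradicts Step 2. The bounded sequence $(x_t)$ therefore converges to some $x_\infty$, and $f(x_\infty)=z_\infty$ by (6).

Finally, a success at a date $t\ge T$ strictly beats every technology in $X_t$, so all later old agents choose from $\{x_t,x_{t+1},\dots\}$. Since successes occur at arbitrarily late dates, the choices of old agents also converge to $x_\infty$. ∎
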